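# A VANISHING DISCOUNT LIMIT THEOREM FOR ADAPTIVELY CONTROLLED MARKOV CHAINS WITH SEVERAL OPTIMAL CONTROLS

Claude

*Autonomous unpublished manuscript*

Finite irreducible controlled Markov chains depending smoothly on an unknown identifiable parameter are studied without assuming that the average cost optimal control is unique. For almost every regular value of the parameter, the least quantile of the discounted cost attainable by an adaptive control is determined on the central limit scale. It is given by a variance control problem for a Wiener process observed with a lag, the lag being a Cramér–Rao bound. Ignorance of the parameter raises the quantile on this scale exactly when the optimal controls differ in variance and the minimal average cost has nonzero gradient.

## 1. INTRODUCTION

Laušmanová [8] asked for the least security $A$ that covers the discounted cost of a finite controlled Markov chain with probability $\alpha$. Suppose that the average cost optimal stationary control is unique, with mean $\theta$ and variance $\Delta$ per step. Her answer, as the discount factor $\beta$ tends to 1, is

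$$A\approx\frac{\theta}{1-\beta}+u_\alpha\sqrt{\frac{\Delta}{2(1-\beta)}},\tag{1}$$

where $u_\alpha$ is the normal quantile. Her sufficient condition for attaining (1) leaves room for estimating the transition law, as in Mandl's adaptive controls [9]. On this scale ignorance then costs nothing.

If several optimal controls have different variances, a controller who knows the model does better than any of them. It takes the least variance when ahead of its budget and the greatest when behind. The normal law is then replaced by a two-piece normal law (see [10], [11], and [3], where the common mean is known). But to tell whether it is ahead, the controller must know $\theta$ more precisely than it can be estimated in the time available.

The present paper solves the problem when both uniqueness and knowledge of the model are given up. The chain is irreducible under all stationary controls and depends smoothly and injectively on a parameter $\vartheta$. We work at *regular* values of $\vartheta$, where the optimal variances are positive and the optimal actions and the rank of the information matrix are locally constant. The answer is

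$$A\approx\frac{\theta(\vartheta)}{1-\beta}+\frac{G_\vartheta^{-1}(\alpha)}{\sqrt{1-\beta}},\tag{2}$$

with the distribution function $G_\vartheta$ of Section 3. One adaptive control attains (2) at all regular points, and none improves on it on a set of positive measure (Propositions 6, 7). A null set has to be excepted, since a control may simply bet on one value of $\vartheta$. Section 6 applies this to nondegenerate transition laws of which only the support is known.

We have no closed formula for $G_\vartheta$ in general, but we prove the following at regular points (Propositions 2, 8, 9).

- Ignorance raises the security by an amount of order $(1-\beta)^{-1/2}$ if and only if the optimal variances differ and $\nabla\theta\ne0$. In contrast, the *expected* cost of learning is logarithmic in the horizon even when there are ties [2].
- If $\nabla\theta\neq0$, the factor by which an informed controller reduces a small shortfall probability is lost entirely as $\alpha\to1$.
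- If $\nabla\theta\neq0$, the laws arising in the limit problem have analytic densities. For the undiscounted cost over a finite horizon they have a normal convolution factor.
- For that cost the stationary control of least variance is *exactly* optimal in the limit for all $\alpha$ above an explicit level, provided that it is unique and its sample mean estimates $\theta$ efficiently.

The use of a stopped Wiener process comes from [8]. The shift argument in Section 4 is that of the convolution theorem of Hájek and Le Cam ([4], [14, Chapter 8], and [7] for random information). The statistic used for attainment is a one-step estimator. Gaussian limit experiments for sequential decisions are developed in [1], [5]. Our contribution is the reduction of the adaptive security problem to a single martingale with a lagging clock, and the consequences of this reduction.

## 2. PROBLEM FORMULATION

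The set of states $I$ and the sets of actions $Z(i)$ are finite. The costs $c(i,j,z)$ are known. The transition probabilities $p_\vartheta(i,j,z)$ depend on $\vartheta\in\Theta$, where $\Theta$ is the disjoint union of finitely many smooth manifolds, possibly of different dimensions. A one-point $\Theta$ means a known model. Derivatives, balls and null sets refer to local coordinates.

**Assumption 1.** The set of triples with $p_\vartheta(i,j,z)>0$ does not depend on $\vartheta$. The transition matrix of every stationary control is irreducible.

**Assumption 2.** The map $\vartheta\mapsto p_\vartheta$ is one-to-one and infinitely differentiable.

Let $X_n,Z_n$ be the state and the action at time $n$, with $X_0$ fixed. We study

$$C_\varepsilon=\sum_{n=0}^\infty g(\varepsilon n)\,c(X_n,X_{n+1},Z_n),\qquad\varepsilon\to0,$$

in two cases. In the *discounted case* $g(t)=e^{-t}$ and $\beta=e^{-\varepsilon}$. In the *finite horizon case* $g$ is the indicator of $[0,1)$. Statements apply to both unless one is named.

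An *adaptive control* assigns to each $\varepsilon$ a nonanticipative, possibly randomized, rule for choosing $Z_n$. It may depend on $\alpha$ but not on $\vartheta$. In particular it is not told the security it will need, which would reveal $\theta$.

The minimal average cost $\theta=\theta(\vartheta)$ and the numbers $w_i$, unique up to a common constant, are determined by

$$\varphi_\vartheta(i,z)=\sum_jp_\vartheta(i,j,z)\big(c(i,j,z)+w_j\big)-w_i-\theta,\qquad\min_{z\in Z(i)}\varphi_\vartheta(i,z)=0\tag{3}$$

(see [12, Chapter 8]). Call a pair $(i,z)$ *optimal* if $\varphi_\vartheta(i,z)=0$. The average cost optimal stationary controls $\mathbf z^1,\dots,\mathbf z^m$ are those using only optimal pairs. The normalized cost is

$$\hat C_\varepsilon(\vartheta)=\sqrt\varepsilon\Big(C_\varepsilon-\theta(\vartheta)\sum_ng(\varepsilon n)\Big).$$

On the possible transitions define

$$\xi_\vartheta=c(i,j,z)+w_j-w_i-\theta-\varphi_\vartheta(i,z),\qquad\ell_\vartheta=\nabla\log p_\vartheta(i,j,z).$$

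Both have mean zero given $(i,z)$. Let $\pi^k$ be the stationary distribution of the pair $(X_n,Z_n)$ under $\mathbf z^k$, and $\mathsf E_k$ the stationary expectation. Put

$$\Delta_k=\mathsf E_k\xi_\vartheta^2,\qquad J_k=\mathsf E_k\ell_\vartheta\ell_\vartheta^{\top},\qquad\sigma_-^2=\min_k\Delta_k,\qquad\sigma_+^2=\max_k\Delta_k.$$

A point is *regular* if $\sigma_->0$ there, and if the set of optimal pairs and the rank of $J_1+\dots+J_m$ are constant near it. Regular points form an open set. In a real analytic family with $\sigma_->0$ almost every point is regular. Indeed, the optimal pairs and the rank are determined by the signs of finitely many analytic functions.

Near a regular point $\theta$ and the suitably normalized $w_i$ are smooth. Write $b=\nabla\theta$. Differentiating $\varphi_\vartheta(i,z)=0$ at an optimal pair gives

$$\sum_jp_\vartheta\,\xi_\vartheta\ell_\vartheta=b+\nabla w_i-\sum_jp_\vartheta\nabla w_j.\tag{4}$$

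Averaging with respect to $\pi^k$ we obtain

$$\mathsf E_k\,\xi_\vartheta\ell_\vartheta=b,\qquad k=1,\dots,m.\tag{5}$$

Thus the covariance of the cost with the score is the same under all optimal controls.

We write $\Phi$ for the standard normal distribution function, and $\bar\Phi=1-\Phi$.

## 3. THE WIENER PROCESS OBSERVED WITH A LAG

Fix a regular point. Let $\mathcal X$ be the simplex of probability vectors in $\mathbb R^m$, with vertices $e_k$. For $n\in\mathbb R_+^m$ put $\Delta(n)=\sum n_k\Delta_k$ and $J(n)=\sum n_kJ_k$. By (5),

$$a^2\Delta(x)-2a\,b^\top h+h^\top J(x)h\ge0\tag{6}$$

for $x\in\mathcal X$ and all $a,h$. Hence $b$ lies in the range of $J(x)$. For $n\neq0$ define

$$\kappa(n)=\max_h\big(2b^\top h-h^\top J(n)h\big)=b^\top J(n)^+b,$$

where $^+$ denotes the pseudoinverse. This is the Cramér–Rao bound for $\theta$ after $n_k$ steps under $\mathbf z^k$, $k=1,\dots,m$.

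The function $\kappa$ is homogeneous of degree $-1$, and $\kappa\le\sigma_+^2$ on $\mathcal X$. It is lower semicontinuous as a supremum. It is upper semicontinuous because $n'\ge(1-\eta)n$ implies $\kappa(n')\le\kappa(n)/(1-\eta)$. The number $\kappa_0=\min_{\mathcal X}\kappa$ is positive if $b\ne0$.

Set $\gamma_t=\int_0^tg$ and $r_t^2=\int_t^\infty g^2$. With a measurable path $x_t\in\mathcal X$ associate

$$n_t=\int_0^tx_s\,ds,\qquad Q_t=\int_0^tg(s)^2\Delta(x_s)\,ds,\qquad\Gamma_t=\gamma_t^2\kappa(n_t),\qquad T_t=Q_t-\Gamma_t,$$

with $\Gamma_0=0$. Here $Q_t$ is the variance of the cost incurred so far. The lag $\Gamma_t$ is the part of it that cannot be told apart from a change of $\vartheta$. We have

$$\kappa_0\gamma_t^2/t\le\Gamma_t\le\sigma_+^2\min(t,1/t),\tag{7}$$

$$T_t=\min_h\int_0^t\big(g(s)^2\Delta(x_s)-2g(s)b^\top h+h^\top J(x_s)h\big)\,ds.\tag{8}$$

By (6)–(8), $T$ is continuous and nondecreasing, and $T_\infty=Q_\infty$.

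The map $n\mapsto T$ is uniformly continuous in the supremum norm. For $Q$ this follows by integration by parts. For $\Gamma$ use (7) when $t$ is small or large, and the continuity of $\kappa$ otherwise.

A *strategy* consists of a filtration $\{\mathcal G_t\}$ satisfying the usual conditions, a progressive process $x_t\in\mathcal X$, and a continuous martingale $R$ with $R_0=0$ and $\langle R\rangle_t=T_t$. Define

$$G(y)=G_\vartheta(y)=\sup\mathsf P[R_\infty\le y],\tag{9}$$

the supremum being over all strategies.

By the Dambis–Dubins–Schwarz theorem [13, Section V.1], after enlarging the space,

$$R_t=W(T_t),$$

where $W$ is a Wiener process with respect to a filtration $\{\mathcal H_u\}$. For each $\mathcal G$-stopping time $\zeta$, the time $T_\zeta$ is an $\mathcal H$-stopping time and $\mathcal G_\zeta\subset\mathcal H_{T_\zeta}$. Every $\mathcal G_\zeta$-measurable time not smaller than $T_\zeta$ is therefore an $\mathcal H$-stopping time as well.

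In particular $Y_t=W(Q_t)$ is a martingale with respect to $\{\mathcal H_{Q_t}\}$. It satisfies $\langle Y\rangle=Q$ and $Y_\infty=R_\infty$, and

$$\text{given }\mathcal G_\zeta,\quad Y_\zeta\text{ is normal with mean }R_\zeta\text{ and variance }\Gamma_\zeta.\tag{10}$$

So the cost is $W(Q_t)$, while the controller has seen $W$ only up to time $Q_t-\Gamma_t$.

Let $q=\sigma_-/(\sigma_-+\sigma_+)$. The two-piece normal distribution function is

$$H(u)=\begin{cases}2(1-q)\,\Phi(u/\sigma_+),&u\le0,\\1-2q\,\bar\Phi(u/\sigma_-),&u\ge0.\end{cases}$$

Put $G^0(y)=H(y/r_0)$. The next statement is the known solution of the problem without lag (cf. [10], [3]). We shall need its proof.

**Proposition 1.** For every strategy and every stopping time $\zeta$ with $r_\zeta>0$,

$$\mathsf P[R_\infty\le y\mid\mathcal G_\zeta]\le\mathsf E\big[H\big((y-Y_\zeta)/r_\zeta\big)\mid\mathcal G_\zeta\big].\tag{11}$$

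Hence $G\le G^0$. If $b=0$, then $G=G^0$.

*Proof.* Let $\sigma(u)=\sigma_-$ for $u\ge0$ and $\sigma(u)=\sigma_+$ for $u<0$. Then $H\in C^2$ and $H''(u)=-uH'(u)/\sigma(u)^2$. Put $U_t=(y-Y_t)/r_t$. By Itô's formula the drift of $H(U_t)$ equals

$$-\frac{g(t)^2}{2r_t^2}\,|U_t|\,H'(U_t)\,\Big|1-\frac{\Delta(x_t)}{\sigma(U_t)^2}\Big|.\tag{12}$$

Thus $H(U_t)$ is a bounded supermartingale. As $r_t\to0$, it tends to 1 on $\{Y_\infty<y\}$ and to 0 on $\{Y_\infty>y\}$. This gives (11) for the event $\{R_\infty<y\}$, and then for $\{R_\infty\le y\}$ by the continuity of $H$.

If $b=0$, then $R=Y$. The equation $dY=g(t)\sigma(y-Y)\,dB$, with $B$ a Wiener process, has a weak solution obtained by time change. It defines a strategy for which (12) vanishes, so that $\mathsf P[Y_\infty\le y]\ge G^0(y)$. $\square$

Put $V_t=\Gamma_t+\sigma_-^2r_t^2$. We have $1-H(u)\ge q\bar\Phi(u/\sigma_-)$ for all $u$. Also $H(u)+H(-u)\le2(1-q)$, since $H'(u)\le H'(-u)$ for $u>0$. Hence (10) and (11) yield

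$$\mathsf P[R_\infty>y\mid\mathcal G_\zeta]\ge q\,\bar\Phi\Big(\frac{y-R_\zeta}{\sqrt{V_\zeta}}\Big),\qquad\mathsf P[R_\infty>y\mid\mathcal G_\zeta]\ge q\ \text{ on }\{R_\zeta=y\}.\tag{13}$$

**Proposition 2.** If $b\ne0$, the laws of $R_\infty$ and their weak limits have uniformly bounded real analytic densities. In the finite horizon case the law of $R_\infty$ has the convolution factor $N(0,\kappa_0)$. For every $b$, the function $G$ is a continuous, strictly increasing distribution function.

*Proof.* Let $b\neq0$. By (7) and (10), for every $t>0$,

$$|\mathsf Ee^{iuR_\infty}|\le|\mathsf Ee^{iuY_t}|+|u|\,\mathsf E|Y_\infty-Y_t|\le e^{-u^2\kappa_0\gamma_t^2/(2t)}+|u|\sigma_+r_t.$$

Taking $t=|u|$ gives a bound $c_1e^{-c_2|u|}$, with $c_2>0$, independent of the strategy. Fourier inversion proves the first assertion.

In the finite horizon case $R_\infty=W(Q_1)$, and $Q_1-\kappa_0\ge T_1$ is a stopping time. The strong Markov property gives the second assertion.

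The laws of $R_\infty$ have bounded second moments, so their weak closure is compact. Thus $G$ is a pointwise attained maximum of tight, uniformly Lipschitz, strictly increasing distribution functions. This proves the last assertion for $b\ne0$. For $b=0$ use Proposition 1. $\square$

A *plan* is a strategy of the following kind. The path $x$ takes a constant value $x^j$ on $[j\tau,(j+1)\tau)$, $j=0,\dots,l-1$, and equals $e_1$ afterwards. The first value is $x^0=(1/m,\dots,1/m)$. For $j\ge1$, the value $x^j$ is drawn from a finite set with probabilities $a_j(x\mid R_{j\tau},n_{j\tau})$ that are continuous in $R_{j\tau}$. On each interval $R$ is a Wiener process run on the clock $T$, whose course on that interval is known at its start.

**Proposition 3.** For bounded Lipschitz $f$, the supremum of $\mathsf Ef(R_\infty)$ over plans equals the supremum over all strategies.

*Proof.* Fix $\delta>0$ and a strategy $(x,R)$. Define a delayed step path $\tilde x$ by

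$$\tilde x^0=(1/m,\dots,1/m),\qquad\tilde x^j=(n_{j\tau}-n_{(j-1)\tau})/\tau.$$

Its integral differs from $n$ by $O(\tau)$ uniformly. For small $\tau$ its clock therefore satisfies $|\tilde T-T|\le\delta$. By (7), choose $l$ so large that $T_\infty-T_{l\tau}\le\delta$ for all paths.

Put $u_j=\delta+\tilde T_{j\tau}$. Then $u_j\ge T_{j\tau}$, and $u_j,u_{j+1},\tilde x^j$ are $\mathcal G_{j\tau}$-measurable. So $u_j$ is an $\mathcal H$-stopping time. Given $\mathcal H_{u_j}$, the next increment of $\tilde R_j=W(u_j)-W(\delta)$ is centred normal with variance $\tilde T_{(j+1)\tau}-\tilde T_{j\tau}$. This variance is a continuous function $v_j(\tilde n_{j\tau},\tilde x^j)$. Moreover $\mathsf E|\tilde R_l-R_{l\tau}|\le3\sqrt\delta$.

Consequently $\mathsf Ef(\tilde R_l)$ is at most the value of the dynamic programme

$$f_l(\rho,n)=f(\rho),\qquad f_j(\rho,n)=\max_{x\in\mathcal X}\mathsf Ef_{j+1}\big(\rho+\sqrt{v_j(n,x)}\,\chi,\ n+\tau x\big),$$

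where $\chi$ is standard normal and the choice at $j=0$ is prescribed.

By induction the expressions being maximized are bounded and uniformly continuous in $(\rho,n,x)$. Draw $x$ from a fine finite net, with probabilities proportional to the exponential of a large multiple of that expression. This is a plan whose value of $\mathsf Ef(R_{l\tau})$ is within $\delta$ of the optimum. Replacing $R_{l\tau}$ by $R_\infty$ changes the expectations by $O(\sqrt\delta)$. $\square$

## 4. AUXILIARY MARTINGALES

Let $\vartheta_0$ be regular. The quantities $b,\pi^k,\Delta_k,J_k$ now refer to $\vartheta_0$. For $\vartheta$ near $\vartheta_0$ put

$$M^\varepsilon_t(\vartheta)=\sqrt\varepsilon\sum_{\varepsilon n<t}g(\varepsilon n)\,\xi_\vartheta(X_n,X_{n+1},Z_n),\qquad S^\varepsilon_t(\vartheta)=\sqrt\varepsilon\sum_{\varepsilon n<t}\ell_\vartheta(X_n,X_{n+1},Z_n).$$

These are martingales under $\mathsf P_\vartheta$. Let $N_t^\varepsilon(i,z)$ be $\varepsilon$ times the number of uses of $(i,z)$ before time $t/\varepsilon$. Since $g$ is monotone, summation by parts gives

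$$\hat C_\varepsilon=M^\varepsilon_\infty+L_\varepsilon+O(\sqrt\varepsilon),\qquad L_\varepsilon=\sqrt\varepsilon\sum_ng(\varepsilon n)\varphi_\vartheta(X_n,Z_n)\ge0.\tag{14}$$

Under any control,

$$\mathsf E_\vartheta(M^\varepsilon_\infty-M^\varepsilon_t)^2\le\text{const}\cdot(r_t^2+\varepsilon).\tag{15}$$

Call a control *economical* if it uses nonoptimal pairs at most $\varepsilon^{-3/4}$ times. Consider economical controls as $\varepsilon\to0$ and $\vartheta\to\vartheta_0$. The parameter may be drawn at random before the start.

The two martingales have jumps $O(\sqrt\varepsilon)$, and their predictable covariations are integrals of bounded functions against $N^\varepsilon$. Hence $(N^\varepsilon,M^\varepsilon,S^\varepsilon)$ is tight, with continuous limits $(N,M,S)$ (see [6, Theorem VI.4.13]). By (15) the convergence includes $M_\infty$.

For each state $j$,

$$\sum_zN^\varepsilon_t(j,z)-\sum_{i,z}N^\varepsilon_t(i,z)p_\vartheta(i,j,z)$$

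is, up to $O(\varepsilon)$, a martingale with variance $O(\varepsilon)$. So the derivative of $N$ is almost everywhere an invariant probability distribution on the optimal pairs. These distributions form the convex hull of the $\pi^k$ [12, Chapter 8]. Choosing the weights as a Borel function of the left derivative, we obtain a path $x$, predictable with respect to $N$, such that $N_t=\sum_k(n_t)_k\pi^k$.

Fourth moments are bounded on finite intervals, so the martingale properties pass to the limit. Thus $(M,S)$ is a martingale in the filtration of $(N,M,S)$, and by (5)

$$\langle M\rangle_t=Q_t,\qquad\langle M,S\rangle_t=\gamma_tb,\qquad\langle S\rangle_t=J(n_t).\tag{16}$$

Next let $\vartheta'=\vartheta+\sqrt\varepsilon h$. Write $J^\varepsilon_t=\langle S^\varepsilon(\vartheta)\rangle_t$, and let $\Lambda_t$ be the likelihood ratio of $\mathsf P_{\vartheta'}$ to $\mathsf P_\vartheta$ up to time $t/\varepsilon$. Uniformly for bounded $t$ and $h$, in probability,

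$$\begin{aligned}\log\Lambda_t&=h^\top S^\varepsilon_t(\vartheta)-\tfrac12h^\top J^\varepsilon_th+o(1),\\S^\varepsilon_t(\vartheta')&=S^\varepsilon_t(\vartheta)-J^\varepsilon_th+o(1),\\M^\varepsilon_t(\vartheta')&=M^\varepsilon_t(\vartheta)-\gamma_tb^\top h+o(1).\end{aligned}\tag{17}$$

The first two lines follow from Taylor's formula, the identity $\sum_jp\,\nabla^2\log p=-\sum_jp\,\ell\ell^\top$, and the law of large numbers for bounded martingale differences. In the third line the main term comes from the change of $\theta$. The changes of $w$ contribute $O(\varepsilon)$ by summation by parts. Those of $\varphi$ vanish on optimal pairs and so contribute $O(\varepsilon^{1/4})$.

The ratios $\Lambda_t$ are uniformly integrable, since $\mathsf E\Lambda_t^2\le(1+\text{const}\cdot\varepsilon)^{1+t/\varepsilon}$.

Call a sequence of balls $B_\varepsilon$ *admissible* if their centres tend to $\vartheta_0$ and their radii $\varrho_\varepsilon$ satisfy $\varrho_\varepsilon\to0$ and $\varrho_\varepsilon/\sqrt\varepsilon\to\infty$. In dimension zero the ball is the point itself.

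**Proposition 4.** Let $\vartheta$ be uniformly distributed on admissible balls, and let the adaptive control be economical. Then every limit law of $M^\varepsilon_\infty(\vartheta)$ is the law of $R_\infty$ for some strategy.

*Proof.* Pass to a subsequence with limit $(N,M,S)$. The shift by $\sqrt\varepsilon h$ changes the law of $\vartheta$ by $o(1)$ in total variation. The control does not depend on $\vartheta$. Therefore (17) gives

$$\mathsf E\Big[F\big(N,\ M-\gamma\,b^\top h,\ S-J(n)h\big)\,e^{h^\top S_t-h^\top J(n_t)h/2}\Big]=\mathsf EF(N,M,S)\tag{18}$$

for bounded continuous functionals $F$ of the paths on $[0,t]$. The identity extends to bounded measurable $F$.

Define

$$R_t=M_t-\gamma_t\,b^\top J(n_t)^+S_t,\qquad\mathcal G_t^0=\sigma(N_s,R_s:s\le t).\tag{19}$$

Since $b$ lies in the range of $J(n_s)$ for $s>0$, the substitution in (18) leaves $N$ and $R$ unchanged. Hence, for every $h$,

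$$\mathsf E\big[e^{h^\top S_t}\mid\mathcal G^0_t\big]=e^{h^\top J(n_t)h/2}.$$

Given $\mathcal G_t^0$, the vector $S_t$ is thus $N(0,J(n_t))$, and $M_t$ is $N(R_t,\Gamma_t)$. Consequently, for real $u$,

$$e^{uR_t-u^2T_t/2}=\mathsf E\big[e^{uM_t-u^2Q_t/2}\mid\mathcal G^0_t\big].$$

The right-hand side is the projection of a martingale on a smaller filtration. It is therefore a $\mathcal G^0$-martingale.

Differentiating at $u=0$ shows that $R$ and $R^2-T$ are martingales. For increments $\delta R,\delta T$ over any interval it also shows that

$$\mathsf E\big[(\delta R)^4-6(\delta R)^2\delta T+3(\delta T)^2\big]=0,\qquad\text{whence}\qquad\mathsf E(\delta R)^4\le36\,\mathsf E(\delta T)^2.$$

So $R$ is continuous in mean square. The martingale properties persist under the usual augmentation of $\mathcal G^0$, and $R$ has a right-continuous version with left limits. Sum the last inequality over finer and finer partitions. Since $T$ is continuous and bounded, Fatou's lemma shows that this version has no jumps.

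Thus $(x,R)$ is a strategy. Finally $\mathsf E(M_t-R_t)^2=\mathsf E\Gamma_t\to0$ as $t\to\infty$, so $R_\infty=M_\infty$. $\square$

**Proposition 5.** For each plan at $\vartheta_0$ there is an adaptive control under which the $\mathsf P_\vartheta$-law of $\hat C_\varepsilon(\vartheta)$ tends to the law of $R_\infty$ as $(\vartheta,\varepsilon)\to(\vartheta_0,0)$, from any initial state.

*Proof.* The kernel of $\sum J_k$ is that of the derivative of the optimal rows of $p_\vartheta$. By the constant rank theorem there are coordinates in which these rows depend only on the first few coordinates, and depend on them through an embedding. Our control will use optimal pairs only. We may therefore drop the other coordinates and assume that $\sum J_k$ is nonsingular.

To realize $x^j$ between the times $j\tau/\varepsilon$ and $(j+1)\tau/\varepsilon$, divide this period into cycles of about $\varepsilon^{-1/2}$ steps. In each cycle use $\mathbf z^1,\dots,\mathbf z^m$ in the proportions $x^j$. After the last period use $\mathbf z^1$.

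At the end of the first period choose $\tilde\vartheta$ in a fixed small closed ball about $\vartheta_0$ so that its optimal rows are nearest to the observed transition frequencies. Each optimal pair has been used a number of times of order $1/\varepsilon$. Hence $(\tilde\vartheta-\vartheta)/\sqrt\varepsilon$ is bounded in probability.

At time $j\tau/\varepsilon$ compute

$$\hat R_j=M^\varepsilon_{j\tau}(\tilde\vartheta)-\gamma_{j\tau}\,b^\top J(n_{j\tau})^{-1}S^\varepsilon_{j\tau}(\tilde\vartheta),$$

and draw $x^j$ with probabilities $a_j(\cdot\mid\hat R_j,n_{j\tau})$. By (17), replacing $\tilde\vartheta$ by $\vartheta$ changes $\hat R_j$ by $o(1)$ in probability.

Suppose first that $x^1,\dots,x^{l-1}$ are fixed in advance. By the ergodic theorem $N^\varepsilon$ tends to the corresponding deterministic path. Then (16) shows that $(M,S)$ is Gaussian with independent increments.

The variable $R_s$ in (19) is uncorrelated with $S_s$ and with all later increments of $(M,S)$. Hence

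$$\operatorname{cov}(R_s,R_t)=\operatorname{cov}(R_s,M_\infty)=T_s,\qquad s\le t.$$

By (14), $(\hat R_1,\dots,\hat R_{l-1},\hat C_\varepsilon)$ therefore converges in law to $(W(T_\tau),\dots,W(T_{(l-1)\tau}),W(T_\infty))$.

Under the feedback control, $\mathsf Ef(\hat C_\varepsilon)$ is the finite sum, over all fixed sequences, of the expectations of

$$f(\hat C_\varepsilon)\prod_ja_j(x^j\mid\hat R_j,n_{j\tau})$$

computed under those sequences. For bounded continuous $f$ each term tends to the corresponding term for the plan. $\square$

## 5. STATEMENT OF RESULTS

Assumptions 1, 2 hold throughout. Fix $\alpha\in(0,1)$ and put $y_\alpha(\vartheta)=G_\vartheta^{-1}(\alpha)$. For an adaptive control, let $a_\varepsilon(\vartheta)$ be the least $\alpha$-quantile of $\hat C_\varepsilon(\vartheta)$ under $\mathsf P_\vartheta$. In the discounted case the security it needs is

$$A=\frac{\theta(\vartheta)}{1-\beta}+\frac{a_\varepsilon(\vartheta)}{\sqrt\varepsilon},\qquad\varepsilon\sim1-\beta.$$

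The next two propositions give the precise meaning of (2).

**Proposition 6.** Let $\vartheta_0$ be regular and let $B_\varepsilon$ be admissible. Under every adaptive control

$$\limsup_{\varepsilon\to0}\frac1{|B_\varepsilon|}\int_{B_\varepsilon}\mathsf P_\vartheta[\hat C_\varepsilon(\vartheta)\le y]\,d\vartheta\le G_{\vartheta_0}(y),\qquad y\in\mathbb R.\tag{20}$$

If $L_\varepsilon\to0$ in probability under this mixture, every limit law of $\hat C_\varepsilon$ under it is the law of $R_\infty$ for some strategy. Moreover, under every adaptive control and along every sequence $\varepsilon\to0$,

$$\limsup a_\varepsilon(\vartheta)\ge y_\alpha(\vartheta)\qquad\text{for almost every regular }\vartheta.\tag{21}$$

*Proof.* Let $\nu$ be the time at which nonoptimal pairs have been used $\lfloor\varepsilon^{-3/4}\rfloor$ times. Switching to $\mathbf z^1$ at time $\nu$ gives an economical control, with martingale $\tilde M^\varepsilon$. Couple the two chains so that they agree up to $\nu$.

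Fix $t$ with $r_t>0$. On $\{\nu\le t/\varepsilon\}$ we have $L_\varepsilon\ge\text{const}\cdot g(t)\varepsilon^{-1/4}\to\infty$. On the complement $M_t^\varepsilon=\tilde M^\varepsilon_t$. Since $r_t$ can be made arbitrarily small, (14) and (15) imply

$$\mathsf P[\hat C_\varepsilon<\tilde M^\varepsilon_\infty-\eta]\to0,\qquad\eta>0.$$

If $L_\varepsilon\to0$, they imply $\hat C_\varepsilon-\tilde M_\infty^\varepsilon\to0$ in probability. The first two assertions now follow from Proposition 4.

Along the given sequence put $\psi(\vartheta)=\liminf\mathsf P_\vartheta[\hat C_\varepsilon\le y]$. Let $\vartheta_0$ be a regular Lebesgue point of $\psi$. By Fatou's lemma we can choose terms $\varepsilon_k\le k^{-4}$ such that the mean in (20) over the ball of radius $1/k$ about $\vartheta_0$ is at least the mean of $\psi$ minus $1/k$. Hence $\psi(\vartheta_0)\le G_{\vartheta_0}(y)$.

Outside a null set this holds for all rational $y$. If $y<y_\alpha(\vartheta_0)$, then $\psi(\vartheta_0)<\alpha$, so $a_\varepsilon(\vartheta_0)>y$ infinitely often. $\square$

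**Proposition 7.** There is an adaptive control under which $a_\varepsilon(\vartheta)\to y_\alpha(\vartheta)$ uniformly on compact sets of regular points.

*Proof.* Let $\vartheta_0$ be regular and $\eta>0$. By Propositions 2 and 3, some plan satisfies $\mathsf P[R_\infty<y_\alpha(\vartheta_0)+\eta]>\alpha$. Every plan satisfies $\mathsf P[R_\infty\le y_\alpha(\vartheta_0)-\eta]<\alpha$. Proposition 5 therefore provides a control, a neighbourhood of $\vartheta_0$, and $\delta>0$ such that

$$\mathsf P_\vartheta[\hat C_\varepsilon\le y_\alpha(\vartheta_0)-\eta]\le\alpha-\delta,\qquad\mathsf P_\vartheta[\hat C_\varepsilon\le y_\alpha(\vartheta_0)+\eta]\ge\alpha+\delta\tag{22}$$

for all $\vartheta$ in the neighbourhood, all $\varepsilon<\delta$ and all initial states.

We deduce that $y_\alpha$ is continuous. Applying (20) at a point $\vartheta$ of the neighbourhood gives $y_\alpha(\vartheta)\le y_\alpha(\vartheta_0)+\eta$. Conversely, let $\vartheta_k\to\vartheta_0$ with $y_\alpha(\vartheta_k)\le y$. Use (22) at $\vartheta_k$ on a small ball about it, and then choose $\varepsilon_k$ so small that these balls are admissible. Then (20) gives $G_{\vartheta_0}(y+\eta)\ge\alpha$, that is, $y_\alpha(\vartheta_0)\le y+\eta$.

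Let $\mathcal K$ be a compact set of regular points. Cover it by finitely many neighbourhoods as in (22), on each of which $y_\alpha$ varies by less than $\eta$.

During the first $\lfloor\varepsilon^{-1/4}\rfloor$ steps choose the actions uniformly at random. Let $\hat\vartheta\in\mathcal K$ be nearest to the observed transition frequencies. By Assumptions 1, 2 and compactness, $\hat\vartheta$ is uniformly consistent on $\mathcal K$. Using a Lebesgue number of the cover, select from $\hat\vartheta$ a member that contains $\vartheta$ with probability tending to 1 uniformly. Then start the control belonging to that member.

Since $\sum_n|g(\varepsilon n)-g(\varepsilon(n+k))|\le k$, the delay changes $\hat C_\varepsilon$ by $O(\varepsilon^{1/4})$. Thus $|a_\varepsilon-y_\alpha|\le3\eta$ on $\mathcal K$ for small $\varepsilon$. Finally, let $\mathcal K$ exhaust the regular set and let $\eta\to0$, both sufficiently slowly as $\varepsilon\to0$. $\square$

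For a one-point $\Theta$ we have $b=0$. So $G^0$ is the optimum of a controller who knows $\vartheta$, and $y_\alpha-(G^0)^{-1}(\alpha)$ is the price of ignorance. Put $s_\pm=\sigma_\pm r_0$. The optimal stationary controls of least and greatest variance yield the limits $\Phi(y/s_-)$ and $\Phi(y/s_+)$.

**Proposition 8.** Consider a regular point. If $b=0$ or $\sigma_-=\sigma_+$, then $G=G^0$. Otherwise

$$G(y)<G^0(y),\qquad y\in\mathbb R,\tag{23}$$

and in the discounted case also

$$G(y)>\max\{\Phi(y/s_-),\Phi(y/s_+)\},\qquad y\in\mathbb R,\tag{24}$$

$$\lim_{y\to\infty}\frac{1-G(y)}{\bar\Phi(y/s_-)}=1,\qquad\lim_{y\to-\infty}\frac{G(y)}{\Phi(y/s_+)}=1.\tag{25}$$

For $G^0$ the two ratios in (25) equal $2q<1$ and $2(1-q)>1$.

*Proof.* The case $b=0$ is in Proposition 1. If $\sigma_-=\sigma_+$, then $R_\infty=W(s_-^2)$ for all strategies. Assume from now on that $b\ne0$ and $\sigma_-<\sigma_+$.

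*Inequality (23).* For $t\in[1/3,2/3]$, the lag $\Gamma_t$ lies between two positive constants. The event $|R_t|\le2\sigma_+$ has probability at least $3/4$. On it, by (10), $U_t$ falls in each of $[-2,-1]$ and $[1,2]$ with conditional probability bounded away from zero.

The value $\Delta(x_t)$ is $\mathcal G_t$-measurable, and it differs from one of $\sigma_\pm^2$ by at least $(\sigma_+^2-\sigma_-^2)/2$. Hence the expectation of (12) is at most a negative constant independent of the strategy and of $t\in[1/3,2/3]$. Apply (11) with $\zeta=2/3$.

*Inequality (24).* Use the least variance up to a time $t$ with $T_t>0$. Then switch to the greatest variance if and only if $R_t>y$. Given $R_t$, the outcome $R_\infty$ is normal with mean $R_t$. On $\{R_t>y\}$ a larger variance strictly increases the probability of $R_\infty\le y$. Thus $G(y)>\Phi(y/s_-)$. Interchanging the two variances, and switching when $R_t<y$, gives the other inequality.

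*Relations (25).* All estimates below are uniform in the strategy. Put $t^*=\sqrt{|y|}$ and $y'=y+y^{-2}$. By (7), there is $c_0>0$ such that

$$V_t\ge v:=c_0/\sqrt{|y|},\qquad t\le t^*,$$

for large $|y|$. Let $\hat Y=W(T_{t^*}+V_{t^*})$. Given $\mathcal G_{t^*}$, it is $N(R_{t^*},V_{t^*})$. Since $0\le Q_\infty-T_{t^*}-V_{t^*}\le\sigma_+^2e^{-2t^*}$,

$$\mathsf P[|R_\infty-\hat Y|>y^{-2}]\le4\bar\Phi(y^{-2}e^{t^*}/\sigma_+).\tag{26}$$

This is negligible against both denominators in (25). Replacing $y$ by $y'$ changes those denominators by a factor $1+o(1)$.

Let $y\to-\infty$. We have $V_{t^*}\le s_+^2-T_{t^*}$, and so $T_{t^*}\le s_+^2-v$. By the strong Markov property and the reflection principle,

$$\mathsf P[\hat Y\le y']\le\mathsf E\,\Phi\bigg(\frac{y'-R_{t^*}}{\sqrt{s_+^2-T_{t^*}}}\bigg)+\mathsf P[R_{t^*}\le y']\le\Phi\Big(\frac{y'}{s_+}\Big)+2\Phi\bigg(\frac{y'}{\sqrt{s_+^2-v}}\bigg).$$

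The last term is negligible because $vy^2\to\infty$. With (24) and (26) this proves the second relation.

Let $y\to\infty$, and write $s=s_-$. The excess variance

$$D_t=\int_0^tg(u)^2\big(\Delta(x_u)-\sigma_-^2\big)\,du$$

satisfies

$$V_t=s^2+D_t-T_t.\tag{27}$$

Put $a=v/(4s^2)$, and let $\zeta$ be the minimum of $t^*$ and the first time at which $D_t=as^2$. Then $T_\zeta\le(1-3a)s^2$. Define

$$\Pi=\bar\Phi\bigg(\frac{y'-R_\zeta}{\sqrt{s^2-T_\zeta}}\bigg)=\mathsf P[W(s^2)>y'\mid\mathcal H_{T_\zeta}],\qquad\Omega_0=\{R_\zeta\le(1-a)y'\}.$$

We have $\mathsf E\Pi=\bar\Phi(y'/s)$. Since $(1-a)^2\ge(1+a)(1-3a)$, the reflection principle gives

$$\mathsf P[\Omega_0^c]\le2\bar\Phi(\sqrt{1+a}\,y'/s)=o(\bar\Phi(y/s)).$$

On $\Omega_0\cap\{\zeta=t^*\}$, (27) gives $\mathsf P[\hat Y>y'\mid\mathcal G_\zeta]\ge\Pi$.

On $\Omega_0\cap\{\zeta<t^*\}$ we have $V_\zeta\ge(1+a)(s^2-T_\zeta)$, and $z=(y'-R_\zeta)/\sqrt{V_\zeta}$ is at least $\text{const}\cdot ay$. The function $e^{z^2/2}\bar\Phi(z)$ is decreasing and $a^3y^2\to\infty$. So for large $y$, by (13),

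$$\Pi\le\bar\Phi(z\sqrt{1+a})\le e^{-az^2/2}\bar\Phi(z)\le q\bar\Phi(z)\le\mathsf P[R_\infty>y\mid\mathcal G_\zeta].$$

Adding the two cases and using (26), we obtain $\mathsf P[R_\infty>y]\ge(1-o(1))\bar\Phi(y/s)$. With (24) this proves the first relation. $\square$

Over a finite horizon the gain from switching can vanish altogether. The condition $\kappa(e_1)=\Delta_1$ below says that under $\mathbf z^1$ the sample mean of the costs attains the Cramér–Rao bound.

**Proposition 9.** Consider the finite horizon case at a regular point with $m\ge2$ and $\Delta_1<\Delta_k$ for $k\ge2$.

If $\kappa(e_1)<\Delta_1$, then $G(y)>\Phi(y/\sigma_-)$ for all $y$.

If $\kappa(e_1)=\Delta_1$, there are $h$ and $K>1$ such that

$$\mathsf E_k(\xi_\vartheta-h^\top\ell_\vartheta)^2\le K(\Delta_k-\Delta_1),\qquad k=1,\dots,m.\tag{28}$$

For any such $K$ we have $G(\sigma_-u)=\Phi(u)$ whenever $u>0$ and

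$$\bar\Phi(u)+\frac{u}{\sqrt{2\pi}}\,e^{-u^2/(2K)}\le q.\tag{29}$$

In particular $y_\alpha=\sigma_-u_\alpha$ for all $\alpha$ near 1.

*Proof.* If $\kappa(e_1)<\Delta_1$, then $T_{1/2}>0$ under $x\equiv e_1$, and the proof of (24) applies.

Let $\kappa(e_1)=\Delta_1$. By (5), the left-hand side of (28) equals $\Delta_k-2b^\top h+h^\top J_kh$. For $k=1$ it vanishes at some $h$, so (28) holds with large $K$.

Put $s=\sigma_-$, $y=su$ and $\lambda=1-1/K$. From (8) and (28) we get $T_t\le KD_t$ for $t\le1$. Identity (27) holds in this case too, and gives

$$V_t\ge s^2-\lambda T_t,\qquad t\le1.$$

Let $\zeta$ be the first time at which $t=1$, or $R_t=y$, or $T_t=s^2/\lambda$. Put

$$z=\frac{y-R_\zeta}{\sqrt{s^2-\lambda T_\zeta}}\in[0,\infty],\qquad\Pi=\bar\Phi(\sqrt\lambda\,z)=\mathsf P[W(s^2/\lambda)>y\mid\mathcal H_{T_\zeta}].$$

The expression $0/0$ occurs with probability zero. We have $\mathsf E\Pi=\bar\Phi(\sqrt\lambda\,u)$.

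Let $F=\mathsf P[R_\infty>y\mid\mathcal G_\zeta]$. If $\zeta=1$, then $F\ge\bar\Phi(z)$ by (10), because $R_\infty=Y_1$ and $\Gamma_1=V_1$. The same inequality is trivial if $z=\infty$. In the remaining case $R_\zeta=y$, so that $\Pi=1/2$, and $F\ge q$ by (13).

The map $\bar\Phi(\sqrt\lambda\,z)\mapsto\bar\Phi(z)$ has derivative $\lambda^{-1/2}e^{-z^2/(2K)}$. It is therefore convex on $[0,1/2]$. Let $\Psi$ be its tangent at $z=u$. Then

$$\Psi(1/2)=\bar\Phi(u)+\lambda^{-1/2}e^{-u^2/(2K)}\big(\Phi(\sqrt\lambda\,u)-\tfrac12\big)\le q$$

by (29). Thus $F\ge\Psi(\Pi)$ in all cases, and

$$\mathsf P[R_\infty>y]\ge\Psi(\mathsf E\Pi)=\bar\Phi(u).$$

Equality holds for $x\equiv e_1$. $\square$

## 6. COMPLETELY UNKNOWN TRANSITION LAW

Fix a support satisfying Assumption 1. Call a law $p$ with this support *nondegenerate* if

$$c_2(i,z)=\sum_jp(i,j,z)\,\xi(i,j,z)^2>0$$

at all its optimal pairs. Let $\mathcal P_O$ be the set of nondegenerate laws whose set of optimal pairs is $O$.

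**Proposition 10.** Each nonempty $\mathcal P_O$ is a smooth manifold. If $\Theta$ is their disjoint union, then every point is regular, $b\ne0$, and $\kappa(e_k)=\Delta_k$ for all $k$.

*Proof.* Fix an optimal control $\mathbf z^k$. Its rows determine $\theta$ and $w$ smoothly. Apart from open conditions, $\mathcal P_O$ is given by the equations $\varphi(i,z)=0$ for the remaining pairs of $O$. Each equation involves only its own row and the rows of $\mathbf z^k$. Its derivative along the perturbation $p\,\xi$ of its own row is $c_2(i,z)>0$.

By the implicit function theorem, $\mathcal P_O$ is a manifold on which the rows of $\mathbf z^k$ and the nonoptimal rows can be varied freely. The projection on the optimal rows thus has constant rank, and all points are regular.

There is a tangent vector $h$ with $h^\top\ell=\xi$ on the rows of $\mathbf z^k$. Hence $\kappa(e_k)=\Delta_k>0$, which also shows that $b\ne0$. $\square$

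Thus a single control, knowing only the support and the costs, attains (2) at every nondegenerate law. It need not know in advance which actions are tied. No control improves on it on a subset of positive measure of any $\mathcal P_O$. On the manifolds with a unique optimal control, (2) reduces to (1). Wherever the optimal variances differ, the price of ignorance is positive for every $\alpha$.

**Example.** Two actions produce independent costs, with positive distributions on a common finite set. The distributions have the same mean and are otherwise unknown. The state is the last cost. Consider a point where the variances are $\sigma_-^2<\sigma_+^2$, in the finite horizon case.

Take the perturbation with score $\xi$ for the first action and $(\sigma_-^2/\sigma_+^2)\xi$ for the second. It shifts both means equally, so it is tangent to the family. The residual variance is zero for the first action. For the second it is $(\sigma_+^2-\sigma_-^2)^2/\sigma_+^2\le\sigma_+^2-\sigma_-^2$. Hence (28) holds for every $K>1$.

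With $K$ near 1, condition (29) holds for $\alpha=0.95$ if $\sigma_+\le3\sigma_-$, and for $\alpha=0.995$ if $\sigma_+\le20\sigma_-$. For instance, let $\sigma_+=3\sigma_-$ and $\alpha=0.95$. Over $N$ steps an informed controller needs a security of about $N\theta+1.28\,\sigma_-\sqrt N$. In the sense of Propositions 6 and 7, an adaptive controller needs about $N\theta+1.64\,\sigma_-\sqrt N$, and cannot do better than to use the safer action throughout.
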